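# Geometric penalty growth in the modified augmented Lagrange multiplier algorithm: exact Toeplitz completion at an accelerated rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented Lagrange multiplier (ALM) algorithm and its mean-value modification (MALM) for Toeplitz matrix completion increase their penalty $\mu_k$ by a fixed ratio $\rho$, but their convergence theorems exclude geometric growth. We prove that such growth can preserve exactness and accelerate the method. If a Lipschitz convex function has a sharp minimum on an affine subspace, with condition number $\kappa$, then the ALM error is $O(\rho^{-k})$ whenever $1<\rho\le1+c/\kappa$ and $\mu_0$ is small enough. No averaging of iterates, momentum or restart is needed. The order $1/\kappa$ is optimal, while nondecreasing penalties with $\sum\mu_k^{-1}=\infty$ have worst-case rate no better than $1-O(\kappa^{-2})$.

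We then draw $O(r\log^4n)$ diagonals, more densely near the corners. With high probability, MALM with explicit parameters recovers every $n\times n$ Toeplitz matrix of rank at most $r$ from these diagonals, to relative error $\eta$ in $O(\sqrt{n/r}\log(n/\eta))$ iterations. If $p$ is the observed fraction of entries, ratios up to $1+c\sqrt{p/\log^3n}$ succeed. For $p\le c/\log n$, ratios above $1+24\sqrt{p\log n}$ fail already at rank one. Without the mean value, every geometric rule fails on some Toeplitz matrix of rank at most two as soon as one diagonal is missing.

**Keywords** Toeplitz matrix · Matrix completion · Augmented Lagrange multiplier · Mean value · Sharp minimum · Linear convergence

**Mathematics Subject Classification (2020)** 15A83 · 15B05 · 65K05 · 90C25

## 1 Introduction

Matrix completion asks for a low-rank matrix with prescribed values on some of its entries. Candès and Recht [9] and Candès and Tao [10] showed that an incoherent matrix can be recovered from random entries by minimizing the nuclear norm. Standard solvers include singular value thresholding [6] and the inexact augmented Lagrange multiplier (ALM) algorithm of Lin et al. [15]. The latter is the alternating direction method of multipliers with an increasing penalty $\mu_k$.

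For a Toeplitz matrix $M\in\mathbb R^{n\times n}$, the samples form a set $\Omega$ of diagonals, and the problem becomes

$$\min\ \|A\|_*\quad\text{s.t.}\quad A\text{ is Toeplitz},\quad \mathcal P_\Omega A=D:=\mathcal P_\Omega M. \tag{1}$$

Wang, Li and Wang [20] proposed the modified ALM (MALM) algorithm, which replaces every diagonal of the thresholded matrix by its mean value. In their experiments it reaches high accuracy in a few dozen iterations, while ALM stops at an inexact matrix. Their convergence theorem, like that of [15], gives no rate and assumes

$$\sum_k\mu_k^{-1}=\infty. \tag{2}$$

Both algorithms, however, raise the penalty by a fixed factor $\rho>1$. Under geometric growth (2) fails, the iterates travel a finite distance, and they may stop short of the solution. We determine when MALM nevertheless finds the true matrix, how large $\rho$ may be, and what the growth gains.

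Two lines of earlier work are closest. The first concerns recovery. Chen and Chi [11] proved exactness of the structured convex program from $O(r\log^4n)$ uniform samples for a fixed incoherent matrix of rank $r$. The nonconvex methods of [5, 7] converge linearly, given the rank, incoherence, and a number of samples at least quadratic in $r$. Wu et al. [21, 22] obtained nearly linear dependence on $r$ for Gaussian measurements, with a factor depending on the condition number of the matrix.

The second concerns sharp minima [4]. Let $\kappa$ be the ratio of the Lipschitz constant to the sharpness constant. Goffin [13] showed that subgradient descent with geometrically decreasing steps has rate $1-\Theta(\kappa^{-2})$. For basis pursuit with a fixed penalty, the eventual rate of the alternating direction method is governed by the cosine of a principal angle [12]. Iteration counts linear in a condition number have been obtained by restarting an averaged or accelerated method [1, 2]. We know of no published result that obtains them from penalty growth alone.

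Our results are as follows.

1. On a sharp Lipschitz problem, ALM with a small enough $\mu_0$ and $\rho=1+c/\kappa$ has error $O(\rho^{-k})$. The theorem also allows a projection step such as the mean value (Theorem 1). In the worst case $\rho\ge1+3/\kappa$ fails, and nondecreasing penalties satisfying (2) are quadratically slower (Theorem 6).
2. With high probability, one nonuniform random set of $O(r\log^4n)$ diagonals lets MALM recover all Toeplitz matrices of rank at most $r$, with $\mu_0=1/\|D\|_F$ and $\rho=1+c\sqrt{r/n}$. Nothing is assumed about incoherence, frequency separation or singular values (Theorems 2 and 3).
3. For sparse sampling, this value of $\rho-1$ is the largest possible up to logarithmic factors (Theorem 4).
4. The uniform guarantee is false without the mean value (Theorem 5).

We need two definitions. For $|l|<n$, let $R_l$ have ones on the diagonal $i-j=l$ and zeros elsewhere, and let $n_l=n-|l|$.

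**Definition 1** (Mean value operator) For $Z\in\mathbb R^{n\times n}$, put $s_l(Z)=\langle Z,R_l\rangle$ and
$$\mathcal TZ=\sum_{|l|<n}\frac{s_l(Z)}{n_l}R_l .$$
This is the orthogonal projector onto the Toeplitz matrices.

**Definition 2** (Order and density) Let $1\le r\le n$ be an integer. A set $\Omega$ of diagonals has *order $r$* if, for every $Z\in\mathbb R^{n\times n}$,

$$\mathcal P_\Omega\mathcal TZ=0\quad\Longrightarrow\quad 4\sqrt r\,\|\mathcal TZ\|_F\le\|Z\|_* . \tag{3}$$

Its *density* is the observed fraction of entries, $p=n^{-2}\sum_{l\in\Omega}n_l$.

Section 2 states the algorithms in a common form. Section 3 proves convergence. Section 4 compares penalty rules and algorithms by means of lower bounds, and Section 5 concludes.

**Notation.** The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$. An unmarked norm is Euclidean, hence Frobenius for matrices. Singular values $\sigma_i$ are in decreasing order. The projector $\mathcal P_\Omega$ keeps the observed entries, and $\bar\Omega$ is the complement of $\Omega$. We write $\operatorname{prox}_f(Z)=\arg\min_X\{f(X)+\frac12\|X-Z\|^2\}$. The operator $\mathcal D_t=\operatorname{prox}_{t\|\cdot\|_*}$ replaces each singular value $\sigma$ by $(\sigma-t)_+$ [6]. Penalties are always positive and nondecreasing, and $t_k=1/\mu_k$. Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. Standard facts of convex analysis can be found in [3].

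## 2 Algorithm

### 2.1 The ALM and MALM algorithms

**Algorithm 1** (ALM [15] if $\Pi=I$; MALM [20] if $\Pi=\mathcal T$)

Step 0: Given $\Omega$, $D$ and $\mu_0$, set $E_0=Y_0=0$ and $k=0$.

Step 1: Set $Z_k=D-E_k+t_kY_k$ and $X_{k+1}=\mathcal D_{t_k}(Z_k)$.

Step 2: Set $A_{k+1}=\Pi X_{k+1}$ and $E_{k+1}=\mathcal P_{\bar\Omega}(D-A_{k+1}+t_kY_k)$.

Step 3: Set $Y_{k+1}=Y_k+\mu_k(D-A_{k+1}-E_{k+1})$. Choose $\mu_{k+1}$, increase $k$, and go to Step 1.

We omit stopping tests. The *geometric rule* is $\mu_k=\mu_0\rho^k$. The *conditional rule* of [20] multiplies the penalty by $\rho$ when $\mu_k\|E_{k+1}-E_k\|_F<\epsilon_2\|D\|_F$, and otherwise leaves it unchanged.

By induction $Y_k$ is supported on $\Omega$, and

$$E_{k+1}=-\mathcal P_{\bar\Omega}\Pi X_{k+1},\qquad t_kY_{k+1}=\mathcal P_\Omega\Pi(Z_k-X_{k+1}). \tag{4}$$

### 2.2 A general form

Let $\mathbb E$ be a Euclidean space, $\Pi$ the orthogonal projector onto a subspace $\mathbb V$, and $\Pi^\perp=I-\Pi$. Let $f:\mathbb E\to\mathbb R$ be convex and $L$-Lipschitz. Let $g$, defined on $\mathbb V$, be either convex and $L$-Lipschitz or the indicator function of a nonempty affine subspace. We minimize $f+g$ over $\mathbb V$.

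**Algorithm 2** (General form)

Step 0: Choose $B_0\in\mathbb V$ with $g(B_0)<\infty$. Set $Y_0=0$ and $k=0$.

Step 1: Set $X_{k+1}=\operatorname{prox}_{t_kf}(B_k+t_kY_k)$.

Step 2: Set $A_{k+1}=\Pi X_{k+1}$ and $B_{k+1}=\operatorname{prox}_{t_kg}(A_{k+1}-t_kY_k)$.

Step 3: Set $Y_{k+1}=Y_k+\mu_k(B_{k+1}-A_{k+1})$. Increase $k$ and go to Step 1.

Algorithm 1 is the case $f=\|\cdot\|_*$, $L=\sqrt n$ and $B_k=D-E_k$, with $g$ the indicator of $\{B\in\mathbb V:\mathcal P_\Omega B=D\}$.

**Definition 3** (Sharpness) Let $\alpha>0$ and $\gamma,\varepsilon\ge0$. The problem is *$(\alpha,\gamma,\varepsilon)$-sharp* at a nonempty closed convex set $\mathcal S\subset\mathbb V$ if there is $F_*\in\mathbb R$ such that $f+g\le F_*$ on $\mathcal S$ and

$$f(X)+g(\Pi X)\ge F_*+\alpha\operatorname{dist}(\Pi X,\mathcal S)-\gamma\|\Pi^\perp X\|-\varepsilon\qquad(X\in\mathbb E). \tag{5}$$

For $\Pi=I$ and $\gamma=\varepsilon=0$, this is a weak sharp minimum in the sense of [4]. The slack $\varepsilon$, used also in [1], accounts for inexact data. The parameter $\gamma$ measures the effect of the part discarded in Step 2, for which the algorithm keeps no multiplier. A weak sharp minimum on $\mathbb V$ always allows $\gamma=L$. For low-rank Toeplitz matrices we shall obtain $\gamma=\alpha$.

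## 3 Convergence

### 3.1 Sharp problems

Throughout this subsection we consider Algorithm 2 under assumption (5). Put
$$\delta_k=\operatorname{dist}(B_k,\mathcal S),\qquad G_k=Y_k+\mu_k(B_k-X_{k+1}).$$

**Lemma 1** *We have $G_k\in\partial f(X_{k+1})$, $-Y_{k+1}\in\partial g(B_{k+1})$, and*

$$\Pi G_k-Y_{k+1}=\mu_k(B_k-B_{k+1}),\qquad X_{k+1}-B_{k+1}=t_k(Y_k-Y_{k+1}-\Pi^\perp G_k). \tag{6}$$

*Moreover, $\|G_k\|\le L$ and $\|Y_k\|\le L$. In particular, $\|A_{k+1}-B_{k+1}\|\le2Lt_k$.*

*Proof* The inclusions are the optimality conditions of the two proximal steps. Since $B_k,Y_k\in\mathbb V$, Step 3 gives (6). Subgradients of an $L$-Lipschitz function have norm at most $L$. This bounds $G_k$, and also $Y_{k+1}$ when $g$ is Lipschitz. If $g$ is the indicator of an affine subspace, then $Y_{k+1}$ is orthogonal to $B_k-B_{k+1}$, so (6) gives $\|Y_{k+1}\|\le\|\Pi G_k\|\le L$. □

The subgradient $G_k$ belongs to $X_{k+1}$, and need not be a subgradient at $A_{k+1}$. We therefore keep track of $\Pi^\perp G_k$.

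By (5), the finite convex function $f$ dominates the concave function $F_*-\varepsilon-g(\Pi X)-\gamma\|\Pi^\perp X\|$. By separation, an affine function $\ell$ lies between them. Its gradient $G_*$ satisfies $\|G_*\|\le L$ and $\|\Pi^\perp G_*\|\le\gamma$. Define

$$\phi=f-\ell\ \text{ on }\mathbb E,\qquad \psi=g+\ell-F_*+\varepsilon\ \text{ on }\mathbb V,$$
$$\hat G_k=G_k-G_*,\qquad \hat Y_k=Y_k-\Pi G_* .$$

Then $\phi,\psi\ge0$, the function $\phi$ is $2L$-Lipschitz, and $\phi+\psi\le\varepsilon$ on $\mathcal S$. Also $\hat G_k\in\partial\phi(X_{k+1})$, $-\hat Y_{k+1}\in\partial\psi(B_{k+1})$, and $\|\hat G_k\|,\|\hat Y_k\|\le2L$.

For a reference point $M\in\mathcal S$, put

$$q_{kj}=\langle\hat G_k,X_{j+1}-M\rangle-\langle\hat Y_{k+1},B_{j+1}-M\rangle,$$
$$d_k=q_{kk}+\varepsilon,\qquad h_k=d_k+\frac{t_k}2\left(\|\Pi^\perp\hat G_k\|^2+\|\Pi^\perp G_k\|^2\right).$$

Apply the subgradient inequalities of step $k$, first at $(M,M)$ and then at $(X_{j+1},B_{j+1})$. They give

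$$0\le\phi(X_{k+1})+\psi(B_{k+1})\le d_k,\qquad q_{kj}\le d_j+d_k . \tag{7}$$

Substituting (6) into the definition of $q_{kj}$ gives

$$q_{kj}=\mu_k\langle B_k-B_{k+1},B_{j+1}-M\rangle+t_j\langle\hat G_k,Y_j-Y_{j+1}\rangle-t_j\langle\Pi^\perp\hat G_k,\Pi^\perp G_j\rangle . \tag{8}$$

The case $j=k$ yields a version of the usual energy estimate.

**Lemma 2** *For $M\in\mathcal S$ and $i\le k$,*

$$\|B_k-M\|^2+2\sum_{j=i}^{k-1}t_jh_j\le\|B_i-M\|^2+e_{ik}, \tag{9}$$

*where $e_{ik}=4L^2t_i^2+\sum_{j=i}^{k-1}(\gamma^2t_j^2+2\varepsilon t_j)$. In particular, $\delta_k^2\le\delta_i^2+e_{ik}$.*

*Proof* Let $a=B_j-B_{j+1}$ and $b=t_j(Y_j-Y_{j+1})$. By (6), $t_j\Pi\hat G_j=t_j\hat Y_{j+1}+a$. Hence (8) gives

$$\begin{aligned}2t_jq_{jj}={}&\|B_j-M\|^2-\|B_{j+1}-M\|^2+t_j^2\left(\|\hat Y_j\|^2-\|\hat Y_{j+1}\|^2\right)\\&-\|a-b\|^2-2t_j^2\langle\Pi^\perp\hat G_j,\Pi^\perp G_j\rangle .\end{aligned}$$

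Furthermore,
$$2\langle\Pi^\perp\hat G_j,\Pi^\perp G_j\rangle=\|\Pi^\perp\hat G_j\|^2+\|\Pi^\perp G_j\|^2-\|\Pi^\perp G_*\|^2.$$
Sum over $i\le j<k$. Since $t_j$ is nonincreasing, the terms containing $\hat Y$ sum to at most $4L^2t_i^2$. This proves (9). For the last claim, take $M$ nearest to $B_i$. □

Estimate (9) alone allows the primal and dual errors to oscillate with very little loss. The next lemma shows that this cannot continue while the primal error is much larger than $Lt_k$. Its proof tests each subgradient against all earlier iterates, a device also used in last-iterate analyses of subgradient methods [19].

**Lemma 3** *Let $t=t_i$. Suppose that $R>0$ and an integer $N\ge1$ satisfy*

$$\delta_i\le R\le\alpha tN,\qquad\mu_{i+N}\le2\mu_i,$$
$$4L^2t^2+N(\gamma^2t^2+2\varepsilon t)\le R^2/32. \tag{10}$$

*Then $\delta_{i+N}^2\le\frac{29}{32}R^2$.*

*Proof* Shift the indices so that $i=0$. We shall not use $Y_0=0$. By Lemma 2 and (10), it suffices to find $1\le k\le N$ with $\delta_k^2<\frac78R^2$. Suppose there is none.

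Take $M\in\mathcal S$ nearest to $B_0$, and put $H=\sum_{k<N}h_k$. Since $2t_k\ge t$, Lemma 2 gives

$$\|B_k-M\|^2\le\tfrac{33}{32}R^2\quad(k\le N),\qquad tH\le\tfrac5{32}R^2 . \tag{11}$$

Define
$$w=\sum_{k<N}\mu_k\ge\frac Nt,\qquad\bar B=\frac1w\sum_{k<N}\mu_kB_{k+1},\qquad\bar X=\frac1w\sum_{k<N}\mu_kX_{k+1}.$$

*We first show that $\bar B$ is close to $M$.* Put $X'=\bar B+\Pi^\perp\bar X$. By (6),
$$w(\bar X-X')=Y_0-Y_N,\qquad w\,\Pi^\perp\bar X=-\sum_{k<N}\Pi^\perp G_k .$$
Condition (5) at $X'$ gives
$$\alpha\operatorname{dist}(\bar B,\mathcal S)\le\phi(X')+\psi(\bar B)+2\gamma\|\Pi^\perp\bar X\|.$$
Here $\phi(X')\le\phi(\bar X)+4L^2/w$. Convexity, (7) and the inequality $2\gamma x\le2\gamma^2+x^2/2$ now yield

$$\alpha w\operatorname{dist}(\bar B,\mathcal S)\le\sum_{k<N}\mu_kh_k+4L^2+2N\gamma^2\le\frac{2H}t+4L^2+2N\gamma^2\le\frac{3R^2}{8t^2}.$$

The last step uses (10) and (11). As $\alpha wt^2\ge R$, there is $M'\in\mathcal S$ with $\|\bar B-M'\|\le\frac38R$. The function $B\mapsto\|B-M\|^2-\|B-M'\|^2$ is affine, and it is at most $\frac5{32}R^2$ at $B_1,\dots,B_N$. Therefore

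$$\|\bar B-M\|^2\le\left(\tfrac9{64}+\tfrac5{32}\right)R^2=\tfrac{19}{64}R^2 . \tag{12}$$

*We next compare the iterates with their average.* For $j<k$, multiply (8) by $t_k\mu_j\le1$. By (7) and $t_k\le t_j$,

$$\begin{aligned}\mu_j\langle B_k-B_{k+1},B_{j+1}-M\rangle&\le d_j+d_k+t_k\langle\Pi^\perp\hat G_k,\Pi^\perp G_j\rangle-t_k\langle\hat G_k,Y_j-Y_{j+1}\rangle\\&\le h_j+h_k-t_k\langle\hat G_k,Y_j-Y_{j+1}\rangle .\end{aligned}$$

Sum over $0\le j<k<N$. The left side telescopes in $k$, and the last term telescopes in $j$. Thus

$$\sum_{j<N}\mu_j\langle B_{j+1}-B_N,B_{j+1}-M\rangle\le NH-\sum_{k<N}t_k\langle\hat G_k,Y_0-Y_k\rangle\le N(H+4L^2t).$$

Divide by $w\ge N/t$ and use (10)–(12):

$$\begin{aligned}\tfrac78R^2\le\frac1w\sum_{j<N}\mu_j\|B_{j+1}-M\|^2&\le\langle B_N-M,\bar B-M\rangle+tH+4L^2t^2\\&\le\left(\sqrt{\tfrac{33}{32}\cdot\tfrac{19}{64}}+\tfrac6{32}\right)R^2<\tfrac34R^2 .\end{aligned}$$

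This is a contradiction. □

**Theorem 1** *Assume (5), and let*
$$\kappa\ge\max\{1,\ L/\alpha,\ \gamma^2/\alpha^2\},\qquad 1\le\frac{\mu_{k+1}}{\mu_k}\le1+\frac1{2500\kappa}.$$
*If $\varepsilon>0$, assume also that this ratio is constant. If $\delta_0\le100\max\{\alpha\kappa/\mu_0,\varepsilon/\alpha\}$, then Algorithm 2 satisfies*

$$\operatorname{dist}(B_k,\mathcal S)\le110\max\left\{\frac{\alpha\kappa}{\mu_k},\frac\varepsilon\alpha\right\}\qquad(k\ge0). \tag{13}$$

*Proof* Put $\beta_k=100\max\{\alpha\kappa t_k,\varepsilon/\alpha\}$, and call $i$ good if $\delta_i\le\beta_i$. The index $0$ is good. For a good $i$, set
$$R=\beta_i,\qquad t=t_i,\qquad N=\lceil R/(\alpha t)\rceil\le1.01R/(\alpha t).$$
Each of $Lt$, $\gamma^2t/\alpha$ and $\varepsilon/\alpha$ is at most $R/100$. So the left side of (10) is at most $(0.0004+0.0101+0.0202)R^2<R^2/32$. By Lemma 2,

$$\delta_k\le\sqrt{33/32}\,R\qquad(i\le k\le i+N). \tag{14}$$

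Suppose first that $R=100\alpha\kappa t$. Then $N\le101\kappa$ and $\mu_{i+N}/\mu_i\le e^{101/2500}<1.05$. Hence $\beta_k\ge R/1.05$ for $i\le k\le i+N$, and (14) implies (13) in this range. Lemma 3 gives $\delta_{i+N}\le\sqrt{29/32}\,R<R/1.05$, so $i+N$ is good.

Otherwise $\varepsilon>0$, the ratio is a constant $\rho$, and $\beta_k=R$ for all $k\ge i$. If $\rho^N\le2$, then (14) and Lemma 3 give the same two conclusions. If $\rho^N>2$, then $\sum_{j\ge i}t_j\le2Nt$. Lemma 2 and (10) then give $\delta_k^2\le\frac{17}{16}R^2$ for every $k\ge i$, which proves (13) for all remaining indices. Induction completes the proof. □

In particular, let $\Pi=I$, let $\mathcal S$ be a set of weak sharp minima, and let $\kappa=\max\{1,L/\alpha\}$. If $\mu_0\delta_0\le100L$ and $\rho=1+1/(2500\kappa)$, the geometric rule gains a digit of accuracy in the bound (13) every $O(\kappa)$ iterations.

### 3.2 Matrix completion

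**Theorem 2** *Let $\Omega$ have order $r$. Let $M$ be any real $n\times n$ Toeplitz matrix, and let $D=\mathcal P_\Omega M$. Run MALM with*

$$\mu_0\|D\|_F\le1,\qquad\mu_k=\mu_0\rho^k,\qquad1<\rho\le1+\frac1{2500}\sqrt{\frac rn}. \tag{15}$$

*Then, for every $k\ge0$,*

$$\|A_{k+1}-M\|_F\le\frac{222\sqrt n}{\mu_k}+\frac{110}{\sqrt r}\sum_{i>r}\sigma_i(M). \tag{16}$$

*If $\operatorname{rank}M\le r$, the bound holds for any penalties with this $\mu_0$ and with $1\le\mu_{k+1}/\mu_k\le\rho$.*

*Proof* Put $\varepsilon=2\sum_{i>r}\sigma_i(M)$. Mirsky's inequality [16] states that $\|M+Z\|_*\ge\sum_i|\sigma_i(M)-\sigma_i(Z)|$. Splitting the sum at $r$, as in [17], gives
$$\|M+Z\|_*\ge\|M\|_*+\|Z\|_*-2\sqrt r\,\|Z\|_F-\varepsilon .$$
If $\mathcal P_\Omega\mathcal TZ=0$, then (3) and the triangle inequality give
$$\|M+Z\|_*\ge\|M\|_*+2\sqrt r\,\|\mathcal TZ\|_F-2\sqrt r\,\|Z-\mathcal TZ\|_F-\varepsilon .$$
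For all other $Z$ we have $g(\mathcal T(M+Z))=\infty$. Thus (5) holds with $\mathcal S=\{M\}$, $F_*=\|M\|_*$ and $\alpha=\gamma=2\sqrt r$. Take $\kappa=\sqrt{n/r}$, so that $\alpha\kappa=2\sqrt n$.

Condition (5) at $X=B_0=D$ gives
$$\delta_0\le\frac{\|D\|_*+\varepsilon}\alpha\le\frac{\sqrt n}{2\mu_0}+\frac\varepsilon\alpha .$$
So Theorem 1 applies. Adding $\|A_{k+1}-B_{k+1}\|_F\le2\sqrt n/\mu_k$ proves (16). □

Sets of order $r$ can be small. The proof uses Maurey's empirical method and dyadic level sets, following work on subsampled Fourier matrices [14, 18].

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $1\le r\le n$ and $b=Cr\log^3n$. Include diagonal $l$ in $\Omega$ independently with probability $\pi_l=\min\{1,b/n_l\}$. With probability at least $1-2/n$, the set $\Omega$ has order $r$, and*
$$|\Omega|\le4b(1+\log n),\qquad p\le4b/n .$$

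*Proof* Pad unit vectors $u,v\in\mathbb R^n$ with zeros to length $2n$, and let $\hat u,\hat v$ be their unitary discrete Fourier transforms. Then
$$s_l(uv^T)=\sum_{q=0}^{2n-1}\hat u_q\overline{\hat v_q}\,e^{\pi\mathrm iql/n},\qquad\sum_q|\hat u_q\hat v_q|\le1 .$$
Let $\|Z\|_*=1$ and $s=(s_l(Z))_l$. By the singular value decomposition, $|s_l|\le1$, and $s$ lies in the convex hull of the at most $8n$ vectors $\pm2(\cos(\pi ql/n))_l$ and $\pm2(\sin(\pi ql/n))_l$.

Fix $\tau=2^{-j}$ with $j\ge2$, and put $K=\lceil8\tau^{-2}\log(4n)\rceil$. Draw $K$ of these vectors independently from a distribution with mean $s$. By Hoeffding's inequality, their average differs from $s$ by more than $\tau$ in some coordinate with probability less than $4ne^{-K\tau^2/8}\le1$. Hence the deterministic set $\mathcal A_\tau$ of all such averages approximates every $s$ within $\tau$ in each coordinate, and
$$\log|\mathcal A_\tau|\le K\log(8n)\le C_1\tau^{-2}\log^2n .$$

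For $a\in\mathcal A_\tau$, let $J(a)=\{l:|a_l|>\tau\}$. The probability that $\Omega$ misses $J(a)$ is at most $\exp(-\sum_{l\in J(a)}\pi_l)$. Take a union bound over all $a$ and $j$. For a sufficiently large $C_2$, with probability at least $1-1/n$, every set $J(a)$ missed by $\Omega$ satisfies

$$\sum_{l\in J(a)}\pi_l\le C_2\tau^{-2}\log^2n . \tag{17}$$

Assume this event, and suppose $s$ vanishes on $\Omega$. If $a$ approximates $s$, then $J(a)$ misses $\Omega$ and contains every $l$ with $|s_l|>2\tau$. By (17), the indices with $2\tau<|s_l|\le4\tau$ contribute at most $16C_2\log^2n$ to $\sum_l\pi_ls_l^2$. The indices with $|s_l|>n^{-1/2}$ occupy $O(\log n)$ such levels, and the others contribute at most $2$. Thus $\sum_l\pi_ls_l^2\le C_3\log^3n$.

All diagonals with $n_l\le b$ are observed, so $s_l\ne0$ implies $\pi_l=b/n_l$. Consequently
$$\|\mathcal TZ\|_F^2=\sum_l\frac{s_l^2}{n_l}\le\frac{C_3\log^3n}b\le\frac1{16r}$$
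when $C\ge16C_3$. This is (3).

Finally, $|\Omega|$ and $np$ are sums of independent variables in $[0,1]$, with means at most $2b(1+\log n)$ and $2b$. By Chernoff's inequality, each exceeds twice its bound with probability at most $e^{-2b/3}$. This is at most $1/(2n)$ for large $C$. □

On the event of Theorem 3, take $\mu_0=1/\|D\|_F$ and the largest $\rho$ in (15). Every nonzero Toeplitz matrix of rank at most $r$ is then recovered to relative error $\eta\in(0,1)$ in $O(\sqrt{n/r}\log(n/\eta))$ iterations. The parameter $r$ belongs to the sampling design, and the actual rank need not be known. Since $p\le4b/n$, the admissible ratios include

$$1<\rho\le1+c\sqrt{p/\log^3n}. \tag{18}$$

Extra sampling at the corners is unavoidable for a guarantee covering all matrices, because a corner entry is itself a Toeplitz matrix of rank one.

The conditional rule is covered as well.

**Corollary 1** *Let $\Omega$ have order $r$, let $M$ be Toeplitz of rank at most $r$, and let $D\ne0$. Choose $\mu_0$ and $\rho$ as in (15). For every $\epsilon_2>0$, MALM with the conditional rule converges to $M$ at a linear rate.*

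*Proof* By (16), it suffices to bound the waiting time between increases of the penalty. Consider the run in which the penalty is frozen at $\mu=1/t$ from step $i$ on. By (4), $Z_{k+1}=\Phi(Z_k)$ for $k\ge i$, where
$$\Phi(Z)=D+\mathcal P_{\bar\Omega}\mathcal T\mathcal D_t(Z)+\mathcal P_\Omega\mathcal T(Z-\mathcal D_t(Z)).$$
For Toeplitz $Z,Z'$, put $a=\mathcal D_t(Z)-\mathcal D_t(Z')$ and $a'=Z-Z'-a$. Proximal maps are firmly nonexpansive, which means $\|a\|^2+\|a'\|^2\le\|Z-Z'\|^2$. The squared increments of $\Phi$ and $I-\Phi$ sum to $\|\mathcal Ta\|^2+\|\mathcal Ta'\|^2$. So $\Phi$ is firmly nonexpansive too.

Theorem 1 and Lemma 1 keep this orbit within $221\sqrt n/\mu$ of $M$. A bounded orbit of a firmly nonexpansive map converges to a fixed point $Z_*$, and
$$\sum_{k\ge i}\|Z_{k+1}-Z_k\|^2\le\|Z_i-Z_*\|^2\le442^2n/\mu^2 .$$
Since $\|E_{k+1}-E_k\|\le\|Z_{k+1}-Z_k\|$, the test can fail at most $442^2n/(\epsilon_2\|D\|_F)^2$ times in succession. □

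Thus, in this setting, the conditional rule itself violates (2).

Theorem 1 also applies to unstructured completion, under the certificate conditions used for random entries in [8, 10].

**Corollary 2** *Let $\Omega$ be any set of entries, and let $M=U\Sigma V^T$ be a compact singular value decomposition. Let $\mathcal P_T$ project orthogonally onto $T=\{UF+F'V^T\}$, where $F,F'$ are arbitrary. Suppose that, for some $0<q\le1$,*
$$\|\mathcal P_\Omega Z\|_F^2\ge\tfrac q2\|Z\|_F^2\qquad(Z\in T).$$
*Suppose also that some $Y=\mathcal P_\Omega Y$ satisfies $\mathcal P_TY=UV^T$ and $\|Y-\mathcal P_TY\|_2\le\frac12$. If $\mu_0\|M\|_F\le100\sqrt n$ and $1<\rho\le1+10^{-4}\sqrt{q/n}$, then ALM with the geometric rule satisfies $\|A_{k+1}-M\|_F\le112\sqrt n/\mu_k$.*

*Proof* Let $\mathcal P_\Omega Z=0$ and $Z^\perp=Z-\mathcal P_TZ$. As in [8],
$$\|M+Z\|_*-\|M\|_*\ge\langle UV^T-Y,Z\rangle+\|Z^\perp\|_*\ge\tfrac12\|Z^\perp\|_* .$$
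Also $\frac q2\|\mathcal P_TZ\|_F^2\le\|\mathcal P_\Omega Z^\perp\|_F^2$, so $\|Z\|_F^2\le\frac3q\|Z^\perp\|_F^2$. Apply Theorem 1 and Lemma 1 with $\alpha=\sqrt{q/12}$, $\gamma=\varepsilon=0$ and $\kappa=\sqrt{12n/q}$. □

## 4 Comparison of penalty rules and algorithms

We first record how Algorithm 1 depends on its data.

**Lemma 4** *Two runs of Algorithm 1 with the same $\Omega$, $\Pi$ and penalties, and with data $D$ and $D'$, satisfy*

$$\|E_{k+1}-E'_{k+1}\|^2+t_k^2\|Y_{k+1}-Y'_{k+1}\|^2\le\|Z_k-Z'_k\|^2\le(k+1)^2\|D-D'\|^2 . \tag{19}$$

*Proof* The first inequality follows from (4) and firm nonexpansiveness of $\mathcal D_{t_k}$. The matrices $E$ and $Y$ have disjoint supports, and $t_{k+1}\le t_k$. So the first inequality implies $\|Z_{k+1}-Z'_{k+1}\|\le\|D-D'\|+\|Z_k-Z'_k\|$. The second follows by induction. □

**Theorem 4** *Let $n\ge3$, and let $\Omega$ be any set of diagonals with density $0<p\le1/(576\log n)$. Let $M\ne0$ be Toeplitz with $\|\mathcal P_\Omega M\|_F^2\le p\|M\|_F^2$, as holds for the all-ones matrix. For ALM and MALM, with any $\mu_0>0$, we have*
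$$\|A_k-M\|_F\ge\tfrac12\|M\|_F$$
*in each of the following cases:*

(i) *for all $k\ge1$, under the geometric rule with $\rho\ge1+24\sqrt{p\log n}$;*

(ii) *for $1\le k\le1/(4\sqrt p)$, under any nondecreasing penalties.*

*Proof* By (4), $\|A_k-M\|\ge\sqrt{1-p}\,\|M\|-\|E_k\|$. It therefore suffices to prove $\|E_k\|\le\|D\|/(4\sqrt p)$. If $D=0$, all iterates vanish. Otherwise rescale the data and penalties so that $\|D\|=1$. Lemma 4 with $D'=0$ gives $\|E_k\|\le k$, which proves (ii).

For (i), put $\theta=1-1/\rho$. Since $24\sqrt{p\log n}\le1$ and $p\ge n^{-2}$, we have $\theta\ge12\sqrt{p\log n}\ge1/n$. Let $V_k=\|E_k\|^2+\rho^2t_k^2\|Y_k\|^2$. By (19),

$$V_{k+1}\le\|E_k\|^2+\|D+t_kY_k\|^2\le\|E_k\|^2+\theta^{-1}+\rho t_k^2\|Y_k\|^2\le V_k+\theta^{-1}. \tag{20}$$

Let $k_0$ be the first index with $\mu_{k_0}\ge\theta$. For $k\le k_0$ we have $E_k=0$ and $Y_k=(\sum_{j<k}\mu_j)D$. Indeed, for $k<k_0$ these identities give $\|Z_k\|_2\le1/\theta<t_k$, so $X_{k+1}=0$ and they persist. Hence $V_{k_0}\le\theta^{-2}$.

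Put $K=\lceil\theta^{-1}\log(\sqrt n/\theta)\rceil$. By (20),
$$\|E_k\|^2\le\theta^{-2}\left(2+\tfrac32\log n\right)\qquad(k\le k_0+K).$$
By (4), $\|E_{k+1}-E_k\|\le\|Z_k-X_{k+1}\|\le\sqrt n\,t_k$. So the total later movement is at most $\sqrt n\,\rho^{-K}\theta^{-2}\le\theta^{-1}$. Therefore $\|E_k\|\le3\theta^{-1}\sqrt{\log n}\le1/(4\sqrt p)$ for all $k$. □

For the sets of Theorem 3 with $p\le1/(576\log n)$, (18) and Theorem 4(i) locate the transition from exact recovery to failure at $\rho-1\approx\sqrt p$. The two bounds differ by a factor $O(\log^2n)$. By Theorem 4(ii), no nondecreasing rule improves the dependence of the iteration count on $p$, apart from logarithms.

Next we remove the mean value.

**Theorem 5** *Let $\Omega$ omit at least one diagonal, and let $\mu_0>0$ and $\rho>1$. There is a Toeplitz matrix $M$ of rank at most two, with $\mu_0\|M\|_F\le1$, such that ALM with the geometric rule does not converge to $M$.*

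*Proof* By scaling, assume $\mu_0=1/2$. After transposing if necessary, some entry $(1,j)$ is unobserved. Let $e_1,\dots,e_n$ be the coordinate vectors. If $(1,n)$ is unobserved, take $M=e_1e_n^T$, for which $D=0$.

Otherwise $j\ne n$. Take $M=e_1e_n^T+\lambda\mathbf 1\mathbf 1^T$ with $0<\lambda\le1/n$, and compare with the run for $D'=e_1e_n^T$. By (4), that run has $Z'_k=z_ke_1e_n^T$ with $z_k\ge1$. Lemma 4 gives
$$\|Z_k-Z'_k\|\le\eta_k:=n\lambda(k+1).$$

We have $Z_k-X_{k+1}=\chi(Z_kZ_k^T)Z_k$, where $\chi(\xi)=\min\{1,t_k/\sqrt\xi\}$ and $\chi(0)=1$. The function $\chi$ takes values in $[0,1]$ and is nonincreasing, while $\xi\chi(\xi)$ is nondecreasing. Hence $|\chi(\xi)-\chi(z_k^2)|\le|\xi-z_k^2|/z_k^2$. Since $\|(Z_kZ_k^T-z_k^2I)e_1\|\le2z_k\eta_k+\eta_k^2$, the spectral theorem gives
$$\|\chi(Z_kZ_k^T)e_1-\chi(z_k^2)e_1\|\le\min\{1,\,2\eta_k+\eta_k^2\}\le3\eta_k .$$

Let $a_k=(Z_k)_{1j}$. Then $a_0=0$ and $a_{k+1}=(X_{k+1})_{1j}$. As $\|Z_ke_j\|\le\eta_k$, we obtain
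$$\left|a_{k+1}-(1-\chi(z_k^2))a_k\right|\le3\eta_k^2.$$
Also $|a_{k+1}-a_k|\le t_k$. Thus, for every $K\ge1$,
$$\sup_k|a_k|\le3n^2\lambda^2K^3+\sum_{k\ge K}t_k .$$
With $K=\lceil2\log(1/\lambda)/\log\rho\rceil$, the right side is $o(\lambda)$ as $\lambda\to0$. But $M_{1j}=\lambda$, so the iterates do not converge to $M$ when $\lambda$ is small. □

If $\Omega$ has order $r\ge2$ and $\rho$ satisfies (15), MALM recovers this matrix from the same data and parameters. The example is coherent, so it does not conflict with Corollary 2.

Finally, we show that the order $1/\kappa$ in Theorem 1 is optimal, and that (2) is incompatible with the accelerated rate.

**Theorem 6** *Let $\kappa\ge5$, $s=1/\kappa$ and $\omega=\sqrt{1-s^2}$. On $\mathbb R^2$, take $\Pi=I$ and $f(x,y)=|sx+\omega y|$, and let $g$ be the indicator of $\{y=0\}$. This problem is $(s,0,0)$-sharp at $\{0\}$, with $L/\alpha=\kappa$. Start Algorithm 2 at $B_0=(1,0)$, with any $\mu_0>0$.*

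(i) *If the penalties are nondecreasing and satisfy (2), then $\limsup_k\|B_k\|^{1/k}\ge\sqrt{1-\kappa^{-2}}$.*

(ii) *Under the geometric rule with $\rho\ge1+3/\kappa$, the sequence $B_k$ converges to a nonoptimal point.*

*Proof* Write $B_k=(x_k,0)$ and $t_kY_k=(0,u_k)$. Let $v_k$ be the projection of $sx_k+\omega u_k$ onto $[-t_k,t_k]$. The iteration is
$$x_{k+1}=x_k-sv_k,\qquad u_{k+1}=\omega v_k\,\mu_k/\mu_{k+1}.$$

(i) Put $z_k=\mu_k(x_k^2+u_k^2)^{1/2}$. If $v_k=sx_k+\omega u_k$, then $(x_{k+1},\omega v_k)$ is $\omega$ times a rotation of $(x_k,u_k)$, so $z_{k+1}\ge\omega z_k$. Otherwise $|v_k|=t_k$, and $z_{k+1}\ge\omega$. Hence $z_k\ge\omega^k\min\{z_0,1\}$.

Suppose $|x_k|=O(q^k)$ with $0<q<\omega$. Since $|u_{k+1}|\le\kappa|x_k-x_{k+1}|$, we also have $|u_k|=O(q^k)$. Then $1/\mu_k=O((q/\omega)^k)$, contrary to (2).

(ii) Put $q=1-s-s^2$. For $s\le1/5$ we have $\rho q\ge(1+3s)q\ge1+s$. If $0\le u_k\le x_k$, then $0\le v_k\le(1+s)x_k$, and so
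$$0\le u_{k+1}\le(1+s)x_k/\rho\le qx_k\le x_{k+1}\le x_k .$$
By induction $x_k$ is nonincreasing and $x_k\ge q^k$. Its limit is at least $q^k-\sum_{j\ge k}t_j$ for every $k$. This is positive for large $k$, because $q>1/\rho$. □

## 5 Conclusion

Geometric penalty growth accelerates ALM on sharp Lipschitz problems. With a ratio of order $1+1/\kappa$ and a small enough initial penalty, it needs $O(\kappa)$ iterations per digit, whereas nondecreasing rules satisfying (2) can need order $\kappa^2$. The acceleration survives the mean-value step for low-rank Toeplitz matrices. It gives exact recovery of all such matrices from one small set of diagonals, and for sparse sampling the admissible ratio is determined up to logarithmic factors.

The constants are conservative and do not cover the empirical parameters of [20]. The rate in Theorem 2 requires (3), which we have verified for nonuniform sampling. Our bounds count iterations with exact thresholding, and do not control the ranks of the intermediate matrices. Whether the ratio in Corollary 2 can be raised to about $1+\sqrt p$ for incoherent matrices and uniformly sampled entries remains open.
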